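\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ks}{\kappa_{\ast}}
\newcommand{\ke}{\kappa_{\mathrm{env}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp Averaging Thresholds and Mean-Field Relaxation for Variable Productivity Hawkes Processes}
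\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes process with exponential kernel is stable when its time-varying productivity is subcritical on average. We find the sharp form of this rule for every bounded, lower semicontinuous kernel $g$. The threshold for the average is a number $\ks(g)\in[0,1]$, a continuous analogue of the best constant in Shapiro's cyclic inequality. When $\ks(g)>0$, the mean response along every productivity path obeys a relaxation bound of exponential-kernel form, with $\ks(g)$ in place of one. Any larger average admits a periodic step productivity with almost sure exponential growth. For gamma kernels of shape $a\ge1$ the threshold equals one exactly when $a\le3$. Its minimum over nonincreasing log-concave kernels is $\log 2$, and it vanishes for power laws. For bounded log-convex kernels, including Omori's law, we obtain the exact threshold for each length of the averaging window.
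\end{abstract}

\section{Introduction}

In a Hawkes process \cite{hawkes1971,hawkesoakes}, each event triggers further events after delays drawn from a kernel $g$, and the productivity $\kappa$ sets their mean number. Seismologists usually take $g$ to be a power law \cite{ogata}. Epidemiologists usually take a gamma density and let $\kappa(t)$, the reproduction number, vary in time \cite{cori}. In either setting the productivity may spend periods above one, and such episodes can be detected from a single record \cite{sornette}.

We ask when a system with supercritical episodes is stable in the long run. For the kernel $g(t)=\beta e^{-\beta t}$, Kresin, Baeumer and Phillips \cite{kbp} show that the influence of the past on the mean decays like
\begin{equation}
\label{eq:exp-law}
\exp\Big\{-\beta\int_s^t\big(1-\kappa(u)\big)\,du\Big\}.
\end{equation}
This law underlies their boundary-layer account of change point information and their advice on window lengths. It also gives stability under an average-gap condition: for some $L>0$ and $c<1$,
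\begin{equation}
\label{eq:gap}
\frac1L\int_t^{t+L}\kappa(u)\,du\le c\qquad\text{for all }t.
\end{equation}
They name relaxation formulas for heavy-tailed and multi-scale kernels as the first direction for further work.

For general kernels, the stability theory of Hawkes processes typically requires the productivity to stay uniformly below one \cite{bremaud,roueff}. Averaging has received more attention in the study of seasonal epidemics. For a given periodic environment, the threshold parameter is the spectral radius of a next-generation operator \cite{bacaerguernaoui,wangzhao}. The time-averaged model can overestimate or underestimate it \cite{bacaer2007,wangzhao}, and resonance can occur \cite{bacaerabdurahman}. Ma and Ma \cite{mama} show that a subcritical average suffices for extinction in seasonally forced SIR and SEIR models, while geometric averages give lower bounds on growth \cite{clairambault}. To our knowledge, the largest average that guarantees stability for a given general kernel, whatever the path of $\kappa$, has not been determined.

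Our main contribution is to identify this threshold and to prove the corresponding version of \eqref{eq:exp-law}, for every bounded, lower semicontinuous kernel. Write $\av{\cdot}$ for the mean of a periodic function over a period, and define
\begin{equation}
\label{eq:kstar}
\ks(g)=\inf_x\av{\frac{x}{g*x}}.
\end{equation}
The infimum is over bounded measurable $x\ge0$ that are periodic, of any period, and not almost everywhere zero, with $0/0=0$. Thus $\ks(g)$ is the lowest mean instantaneous reproduction number of a periodic incidence curve. If $\ks(g)>0$, we show that there is a $\theta>0$ such that, for every productivity path, the mean response at time $t$ to an event at time $s$ is at most
\[
e\theta\exp\Big\{-\theta\int_s^t\big(\ks(g)-\kappa(u)\big)\,du\Big\}.
\]
Condition \eqref{eq:gap} therefore gives stability for bounded $\kappa$ when $c<\ks(g)$. For every $c>\ks(g)$ it is compatible, for some $L$, with almost sure exponential growth.

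We then evaluate or bound the threshold for the main families of kernels (Table~\ref{tab:values}). The average-gap condition remains valid for gamma kernels of shape between one and three, and then $1/\theta$ is simply the mean delay. It fails for every larger shape. At shape $15$, an average productivity of $0.66$ can sustain exponential growth. For a power law no positive average is safe over arbitrarily long windows, but for bounded log-convex kernels we find the exact critical value of $c$ in \eqref{eq:gap} for each $L$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Kernel & Threshold $\ks(g)$ & Result\\
\midrule
Gamma, shape $1\le a\le3$ & $1$ & \ref{thm:three}\\
Gamma, shape $a>3$ & $<1$, and $\sim\sqrt{2\pi/a}$ as $a\to\infty$ & \ref{thm:three}, \ref{thm:narrow}\\
Finite mixture $\sum_i\pi_i\beta_ie^{-\beta_it}$ & $\min_i\beta_i\big/\sum_i\pi_i\beta_i$ & \ref{thm:logconvex}\\
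Omori law & $0$ & \ref{thm:logconvex}\\
Exponential, delayed by $L$ & $(1-e^{-\beta L})/(\beta L)$ & \ref{prop:delays}\\
Uniform on $(0,L)$ & $\log2$ & \ref{prop:delays}\\
Nonincreasing and log-concave & $\ge\log 2$ & \ref{thm:log2}\\
Uniform on $(A,B)$, $B\le2A$ & $1-A/B$ & \ref{thm:narrow}\\
\bottomrule
\end{tabular}
\caption{The threshold for time-averaged productivity.}
\label{tab:values}
\end{table}

The discrete version of \eqref{eq:kstar} is classical. For a delay of one or two steps with equal probability, the statement that the threshold equals one is Shapiro's cyclic inequality \cite{shapiro}. That inequality is false for long cycles, and Drinfeld \cite{drinfeld} found the true value $0.989\ldots$. Sadov \cite{sadov} proved the lower bound $\log2$ for all discrete uniform delays on $\{1,\dots,k\}$, and our lower bound for the uniform kernel is its continuous counterpart. We also borrow three devices: concatenation arguments of the kind used for the joint spectral radius \cite{jungers}, Kingman's log-convexity of sums over paths \cite{kingman}, and the Jensen argument behind the Donsker--Varadhan functional \cite{dv}.

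Section~\ref{sec:model} sets out the model and a criterion for growth. Section~\ref{sec:relax} proves the relaxation law and deduces stability and forgetting. Section~\ref{sec:valid} studies when the threshold equals one. Section~\ref{sec:heavy} treats log-convex kernels on finite windows, and Section~\ref{sec:latent} treats latent periods and log-concave kernels.

\section{Model and standing assumptions}
\label{sec:model}

We consider both specifications of \cite{kbp}, variable susceptibility and variable infectivity:
\begin{equation}
\label{eq:models}
\lambda(t)=\lambda_0+\kappa(t)\sum_{t_i<t}g(t-t_i),
\qquad
\lambda(t)=\lambda_0+\sum_{t_i<t}\kappa(t_i)\,g(t-t_i).
\end{equation}
Unless stated otherwise, the point process $N$ starts at time zero with an empty history.

\begin{assumption}[Standing conditions]
\label{ass:standing}
The following hold throughout.
\begin{enumerate}[leftmargin=2em,itemsep=0.25em]
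\item[(i)] The kernel $g:\R\to[0,\infty)$ is a bounded, lower semicontinuous probability density that vanishes on $(-\infty,0]$.
\item[(ii)] In \eqref{eq:models}, $\lambda_0>0$ and $\kappa:\R\to[0,\infty)$ is bounded and measurable.
\end{enumerate}
\end{assumption}

Every bounded piecewise continuous density on $(0,\infty)$ has a version satisfying (i). Monotonicity, log-convexity and log-concavity of $g$ always refer to $(0,\infty)$. We write $\hat g(s)=\int e^{-st}g(t)\,dt$ and $\ks=\ks(g)$.

Both processes are Poisson cluster processes \cite{hawkesoakes}. Immigrants arrive at rate $\lambda_0$, and an event at $s$ has children at rate $\kappa(t)g(t-s)$ or $\kappa(s)g(t-s)$ respectively. For a locally finite measure $\mu$, define the \emph{response}
\begin{equation}
\label{eq:response}
r_\mu(s,t)=\sum_{n\ge0}\int_{\R^n}\prod_{i=0}^{n}g(t_{i+1}-t_i)\,\mu(dt_1)\cdots\mu(dt_n),
\qquad t_0=s,\quad t_{n+1}=t.
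\end{equation}
Only paths $s<t_1<\dots<t_n<t$ contribute. We write $r_\kappa$ when $\mu$ has density $\kappa$. Summing over generations, the descendants of an event at $s$ have mean density $\kappa(t)r_\kappa(s,t)$ in the first specification and $\kappa(s)r_\kappa(s,t)$ in the second. In both cases
\begin{equation}
\label{eq:mean}
\E[\lambda(t)]\le\lambda_0+\lambda_0\|\kappa\|_\infty\int_0^tr_\kappa(s,t)\,ds.
\end{equation}
For the exponential kernel, $r_\kappa(s,t)$ is $\beta$ times \eqref{eq:exp-law}.

We use two elementary properties of \eqref{eq:response}. First, since the $t_i$ are strictly ordered,
\begin{equation}
\label{eq:gronwall}
g(t)\le me^{-bt}\ \text{ for all }t
\quad\Longrightarrow\quad
r_\mu(s,t)\le m\exp\{m\mu((s,t))-b(t-s)\}.
\end{equation}
Second, by the portmanteau theorem and Fatou's lemma, $r_\mu(s,t)$ is jointly lower semicontinuous in $(\mu,s,t)$, for weak convergence of finite measures.

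We say that $\kappa$ is \emph{explosive} if, in both specifications,
\[
\liminf_{t\to\infty}t^{-1}\log N((0,t])>0\qquad\text{almost surely.}
\]

\begin{lemma}[Growth criterion]
\label{lem:growth}
Let $x\ge0$ be bounded, measurable, periodic and not almost everywhere zero. Suppose that for some $D<\infty$ and $\rho>1$,
\begin{equation}
\label{eq:sub}
\kappa(t)\int_0^Dg(u)\,x(t-u)\,du\ge\rho\,x(t)\qquad\text{for all }t.
\end{equation}
Then $t\mapsto\kappa(-t)$ is explosive.
\end{lemma}

\begin{proof}
Use the reflected productivity. Put $h(s)=\int_0^Dg(u)x(-s-u)\,du$ for variable susceptibility, and $h(s)=x(-s)$ for variable infectivity. By \eqref{eq:sub}, the sum of $h$ over the children born within time $D$ of an event at $s$ has mean at least $\rho h(s)$. Retain only these children, and thin them independently so that the mean is exactly $\rho h(s)$. They form a Poisson process, so the sum has variance at most $\rho\|h\|_\infty h(s)$.

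For an immigrant at $s$, let $V_n$ be $\rho^{-n}$ times the sum of $h$ over its retained descendants in generation $n$. This is a martingale with mean $h(s)$, and
\[
\E[(V_{n+1}-V_n)^2]\le\rho^{-n-1}\|h\|_\infty h(s).
\]
It converges almost surely and in $L^2$, with $\E[V_\infty^2]\le Ch(s)$. The Cauchy--Schwarz inequality gives $\PP(V_\infty>0)\ge h(s)/C$. Since $\int_0^\infty h=\infty$, almost surely some immigrant has $V_\infty>0$. Its $n$th generation has at least $\rho^nV_n/\|h\|_\infty$ members, all born by time $s+nD$.
\end{proof}

\section{Mean dynamics and relaxation}
\label{sec:relax}

The simplest way to obtain a relaxation bound is to dominate $g$ by an exponential and apply \eqref{eq:gronwall}. This certifies averages below
\[
\ke(g)=\sup\{b/m:\ b\ge0,\ m>0,\ g(t)\le me^{-bt}\text{ for all }t\}.
\]
The next theorem gives the exact threshold, and shows that this comparison loses at most a factor $e$.

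\begin{theorem}[Sharp relaxation law]
\label{thm:main}
Let $g$ satisfy Assumption~\ref{ass:standing}.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item[(i)] If $\ks>0$, there is a $\theta>0$, depending only on $g$, such that for every locally integrable $\kappa\ge0$ and all $s<t$,
\begin{equation}
\label{eq:law}
r_\kappa(s,t)\le e\theta\exp\Big\{-\theta\int_s^t\big(\ks-\kappa(u)\big)\,du\Big\}.
\end{equation}
\item[(ii)] For every $c>\ks$ there is an explosive periodic step function $\kappa$ with $\av\kappa<c$.
\item[(iii)] We have $\ke(g)\le\ks\le\min\{1,e\,\ke(g)\}$. In particular, $\ks>0$ if and only if $g$ is bounded by a decaying exponential.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{block} is a triple $(T,\mu,w)$, where $T,w>0$ and $\mu$ is a finite measure on $(0,T)$ with $r_\mu(0,T)>0$. We think of $w$ as an atom at $T$. The mass and the gain of the block are
\[
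W=\mu((0,T))+w,\qquad \Gamma=\log\big(w\,r_\mu(0,T)\big).
\]
Two blocks concatenate to the block $(T+T',\ \mu+w\delta_T+\mu'(\cdot-T),\ w')$. Lengths and masses add. Keeping only the paths through $T$ shows that the gain is at least $\Gamma+\Gamma'$. Set
\[
c_\ast=\inf\{W/T:\ \Gamma>0\}.
\]
This is finite, since we may take $\mu=0$, $g(T)>0$ and $w$ large. We first prove (ii) and (i) with $c_\ast$ in place of $\ks$, and then identify the two constants.

\emph{Step 1: growth above $c_\ast$.} Let $c>c_\ast$ and take a block with $\Gamma>0$ and $W<cT$. By lower semicontinuity we may suppose that $\mu$ has a step density $k$ with compact support in $(0,T)$. For the same reason there is an $\eta\in(0,T)$ such that $k=0$ on $[0,\eta]$ and
\[
w\,r_k(s,t)\ge1\qquad\text{for }s\in[0,\eta],\ t\in[T,T+\eta].
\]
Let $y(t)=\eta^{-1}\int_0^\eta r_k(s,t)\,ds$. Define $T$-periodic functions by setting, on $[0,T)$,
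\[
x=\eta^{-1}\1_{[0,\eta)}+ky,\qquad \kappa_1=w\eta^{-1}\1_{[0,\eta)}+k.
\]
Splitting each path at its last step gives $y(t)=\int_0^Tg(t-v)x(v)\,dv$. Also $\kappa_1y=x$ on $[\eta,T)$, and $\kappa_1y\ge\eta^{-1}=x$ on $[T,T+\eta)$. Hence \eqref{eq:sub} holds with $\kappa=\rho\kappa_1$ and $D=T+\eta$, for any $\rho>1$. Choose $\rho$ with $\rho W<cT$. Lemma~\ref{lem:growth} gives an explosive periodic step function of mean below $c$. Since $x/(g*x)\le\kappa_1$, we also have $\ks<c$. Thus $\ks\le c_\ast$.

\emph{Step 2: relaxation.} Suppose $c_\ast>0$. To each block attach the point $(d,\Gamma)\in\R^2$, where $d=W-c_\ast T$. No such point lies in the open quadrant $\{d<0,\ \Gamma>0\}$. By concatenation, no finite sum of such points lies there either. Scaling and rational approximation show that the convex cone generated by these points avoids the quadrant. A separating line then gives $\alpha,\alpha'\ge0$, not both zero, with
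\[
\alpha'\Gamma\le\alpha d\qquad\text{for every block.}
\]
Some block has $\Gamma>0$, so $\alpha>0$. Some block has $d<0$ (take $\mu=0$, $g(T)>0$ and $w$ small), so $\alpha'>0$. Put $\theta=\alpha/\alpha'$ and choose $w=1/\theta$. We obtain
\begin{equation}
\label{eq:law-blocks}
r_\mu(0,T)\le e\theta\exp\{\theta\mu((0,T))-\theta c_\ast T\}
\end{equation}
for all $\mu$ and $T$, the case $r_\mu(0,T)=0$ being trivial. By translation this is \eqref{eq:law} with $c_\ast$ in place of $\ks$. Taking $\mu=0$ gives
\begin{equation}
\label{eq:envelope}
g(t)\le e\theta\,e^{-\theta c_\ast t}.
\end{equation}

\emph{Step 3: $\ks=c_\ast$.} Suppose that some $x$ in \eqref{eq:kstar} has $\av\kappa<c_\ast$, where $y=g*x$ and $\kappa=x/y$. Then $c_\ast>0$, and $x=\kappa y$ almost everywhere. For $t>0$,
\[
y(t)=f(t)+\int_0^tg(t-s)\kappa(s)y(s)\,ds,\qquad f(t)=\int_{-\infty}^0g(t-s)x(s)\,ds.
\]
Iterate this identity. The $n$th remainder is at most $\|y\|_\infty(\|g\|_\infty\int_0^t\kappa)^n/n!$, so
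\[
y(t)=f(t)+\int_0^tr_\kappa(s,t)\kappa(s)f(s)\,ds.
\]
By \eqref{eq:envelope}, $f$ decays exponentially. By \eqref{eq:law-blocks}, $r_\kappa(s,t)$ decays exponentially in $t-s$, uniformly in $s$. As $\kappa$ is periodic and locally integrable, $y(t)\to0$. This is impossible, because $y$ is periodic with $\av y=\av x>0$. Hence $\ks=c_\ast$, which proves (i) and (ii).

\emph{Step 4: the envelope bounds.} If $g(t)\le me^{-bt}$, then \eqref{eq:gronwall} and $mw\le e^{mw}$ give $\Gamma\le mW-bT$ for every block. So $\ks\ge b/m$. If $\ks>0$, then \eqref{eq:envelope} gives $\ke(g)\ge\ks/e$. Finally, $x\equiv1$ gives $\ks\le1$.
\end{proof}

Both envelope bounds are attained: the lower by log-convex kernels (Theorem~\ref{thm:logconvex}), and the upper by kernels with a long latent period (Theorem~\ref{thm:narrow}). By Step 4, the factor $e$ in \eqref{eq:law} therefore cannot be replaced by a smaller universal constant.

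An explosive $\kappa$ cannot have a bounded response, since \eqref{eq:mean} would give $\E[N((0,t])]=O(t^2)$. Part (ii) thus provides a test that we use for lower bounds:
\begin{equation}
\label{eq:test}
\begin{gathered}
\text{if $r_\kappa$ is bounded for each periodic step function $\kappa$ with $\av\kappa<c$,}\\
\text{then $\ks\ge c$.}
\end{gathered}
\end{equation}

\subsection{Stability and forgetting}

The cluster representation carries \eqref{eq:law} from the mean to the process itself.

\begin{corollary}[Stability below the threshold]
\label{cor:stable}
The following hold in both specifications.
\begin{enumerate}[leftmargin=2em,itemsep=0.25em]
\item[(i)] Suppose \eqref{eq:gap} holds with $c<\ks$. Then $\sup_t\E[\lambda(t)]<\infty$. Adding $n$ events at nonpositive times to the initial history changes the law of $N$ on $(t,\infty)$ by at most $Cn\,e^{-\theta(\ks-c)t}$ in total variation, where $C$ depends only on $g$, $c$, $L$ and $\|\kappa\|_\infty$.
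\item[(ii)] Suppose $\kappa$ is a bounded, measurable, stationary ergodic process with $\E[\kappa(0)]<\ks$. Then there is a stationary, locally finite point process on $\R$ that satisfies \eqref{eq:models} conditionally on $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\int_s^t\kappa\le c(t-s)+cL$, so $r_\kappa(s,t)\le e\theta e^{\theta cL}e^{-\theta(\ks-c)(t-s)}$. The mean is bounded by \eqref{eq:mean}. Couple the two processes by giving them the same immigrant clusters. They differ after $t$ only if an added event has a descendant after $t$. For an event at $s\le0$, the expected number of these is at most $\|\kappa\|_\infty\int_t^\infty r_\kappa(s,u)\,du$, which gives the bound.

In (ii), the ergodic theorem and \eqref{eq:law} show that $t\mapsto\int_{-\infty}^tr_\kappa(s,t)\,ds$ is almost surely locally bounded. The cluster construction with immigrants on all of $\R$ is therefore locally finite, and its law is invariant under shifts.
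\end{proof}

\begin{remark}[Boundary layer for the exact information]
In the variable susceptibility model, write $Z(t)=\sum_{t_i<t}g(t-t_i)$. A parameter $\eta$ entering through $\kappa$ has Fisher information density $\E[(\partial_\eta\kappa)^2Z^2/(\lambda_0+\kappa Z)]$. The map $z\mapsto z^2/(\lambda_0+\kappa z)$ has Lipschitz constant $1/\kappa$, and an added event at $s\le0$ raises $\E[Z(t)]$ by at most $r_\kappa(s,t)$. Suppose, in Corollary~\ref{cor:stable}(i), that $\partial_\eta\kappa$ is bounded and $\kappa$ is bounded away from zero. The same coupling then shows that the carry-over changes the information accrued after time $t$ by $O(ne^{-\theta(\ks-c)t})$. No mean-field surrogate is needed.
\end{remark}

\section{Validity of the average-gap condition}
\label{sec:valid}

By Theorem~\ref{thm:main} and Corollary~\ref{cor:stable}, the average-gap condition guarantees stability for all $L$ and all $c<1$ exactly when $\ks=1$. In that case the rate $\theta$ is explicit. There is also an obstruction: offspring must not be too rare at short lags.

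\begin{proposition}[Rate and onset]
\label{prop:onset}
Suppose $\ks=1$, and let $1/\beta=\int tg(t)\,dt$. Then:
\begin{enumerate}[leftmargin=2em,itemsep=0.25em]
\item[(i)] the bound \eqref{eq:law} holds with $\theta=\beta$;
\item[(ii)] $\Re\hat g(i\omega)\le|\hat g(i\omega)|^2$ for all real $\omega$;
\item[(iii)] $\liminf_{\sigma\to\infty}\sigma^3\hat g(\sigma)>0$.
\end{enumerate}
Consequently, every kernel with $g(t)=o(t^2)$ as $t\downarrow0$ has $\ks<1$.
\end{proposition}

\begin{proof}
By \eqref{eq:envelope}, $\hat g$ is analytic in a neighbourhood of the closed right half-plane.

(i) For real $\sigma$ near zero, take the constant productivity $\kappa=1/\hat g(\sigma)$. Then $\int_0^\infty e^{-\sigma t}r_\kappa(0,t)\,dt=\sum_n\kappa^n\hat g(\sigma)^{n+1}=\infty$, so \eqref{eq:law} forces $\theta(1/\hat g(\sigma)-1)\ge\sigma$. Equality holds at $\sigma=0$. Differentiating there gives $\theta/\beta=1$.

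(ii) For $\omega\ne0$ and $x(t)=1+\varepsilon\cos\omega t$,
\[
\av{\frac{x}{g*x}}=1+\frac{\varepsilon^2}{2}\big(|\hat g(i\omega)|^2-\Re\hat g(i\omega)\big)+O(\varepsilon^3),
\]
and the left side is at least one. (Small-amplitude expansions of this type appear in \cite{bacaer2007}.)

(iii) Let
\[
F(s)=\frac\beta s-\frac{\hat g(s)}{1-\hat g(s)}.
\]
On $\Re s\ge0$ we have $\hat g(s)=1$ only at $s=0$, where the singularity of $F$ is removable. So $F$ is analytic on the closed half-plane, and it tends to zero at infinity by the Riemann--Lebesgue lemma. By (ii),
\[
\nu(d\omega)=\frac1\pi\Re F(i\omega)\,d\omega=\frac{|\hat g(i\omega)|^2-\Re\hat g(i\omega)}{\pi|1-\hat g(i\omega)|^2}\,d\omega
\]
is a nonnegative measure. The Poisson formula gives, for $\sigma>0$,
\[
\sigma F(\sigma)=\int\frac{\sigma^2}{\sigma^2+\omega^2}\,\nu(d\omega).
\]
Suppose $\sigma^3\hat g(\sigma)\to0$ along a sequence $\sigma\to\infty$. Along it $\sigma F(\sigma)=\beta-o(\sigma^{-2})$. Hence $\nu(\R)=\beta$, and
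\[
\int\frac{\sigma^2\omega^2}{\sigma^2+\omega^2}\,\nu(d\omega)=\sigma^2\big(\beta-\sigma F(\sigma)\big)\longrightarrow0.
\]
Monotone convergence gives $\int\omega^2\,\nu(d\omega)=0$. This is impossible for an absolutely continuous measure of positive mass.

Finally, $g(t)=o(t^2)$ implies $\hat g(\sigma)=o(\sigma^{-3})$, which contradicts (iii).
\end{proof}

Condition (ii) concerns small oscillations only. For kernels built from gamma stages, we now show that it is enough to control productivity paths of any amplitude.

\begin{theorem}[Three-stage limit]
\label{thm:three}
Let $g$ be the density of a sum of independent gamma variables with shapes $a_1,\dots,a_n>0$ and rates $\beta_1<\dots<\beta_n$, where $a_1\ge1$. Then
\[
\ks(g)=1\quad\Longleftrightarrow\quad a:=a_1+\dots+a_n\le3.
\]
\end{theorem}

\begin{proof}
If $a>3$, then $\sigma^3\hat g(\sigma)\to0$ and Proposition~\ref{prop:onset} applies. Suppose $a\le3$. Put $b=\beta_1$ and $u_j=\beta_j-b$, and define on $\mathbb C\setminus(-\infty,0]$
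\[
\Psi(s)=\prod_j\Big(\frac{s+u_j}{\beta_j}\Big)^{a_j}.
\]
Then $\Psi(s)=1/\hat g(s-b)$ for $\Re s>0$, and $\Psi(b)=1$.

\emph{Step 1: decomposition of $\Psi$.} We use the characterisation of Stieltjes functions \cite[Corollary 7.4]{ssv}. If $F$ is analytic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and satisfies $\Im F\le0$ on the upper half-plane, then
\[
F(s)=c_0+\int_{[0,\infty)}\frac{\nu(du)}{s+u}
\]
for some $c_0\ge0$ and some nonnegative measure $\nu$ with $\int(1+u)^{-1}\nu(du)<\infty$.

Fix $s$ with $\Im s>0$. The function $\phi(u)=\arg(s+u)\in(0,\pi)$ is decreasing, and the continuous argument of $\Psi(s)$ is $\Phi=\sum_ja_j\phi(u_j)$. Recall that $u_1=0$ and $a_1\ge1$. If $a\le2$, then $\phi(0)\le\Phi\le2\phi(0)$, and we take $F(s)=\Psi(s)/s^2$. If $2<a\le3$, let $u_\ast=u_j$ for the first $j$ with $a_1+\dots+a_j\ge2$. Then
\[
\phi(0)+\phi(u_\ast)\le\Phi\le2\phi(0)+\phi(u_\ast),
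\]
and we take $F(s)=\Psi(s)/(s^2(s+u_\ast))$. In both cases $\arg F(s)\in[-\phi(0),0]$, so $F$ is a Stieltjes function. It follows that $\Psi$ is a mixture, with nonnegative weights, of the functions
\begin{equation}
\label{eq:basic}
s,\qquad s^2,\qquad s^3,\qquad\frac{s^2}{s+u},\qquad\frac{s^3}{s+u}\qquad(u>0).
\end{equation}

\emph{Step 2: reduction to trigonometric polynomials.} We must show that $\av{x/y}\ge1$, where $y=g*x$ and $x$ is as in \eqref{eq:kstar}. Since $g>0$ on $(0,\infty)$, the continuous function $y$ is positive. The Fej\'er means of $x$ are nonnegative and converge in $L^1$ over a period, and those of $y$ converge uniformly. We may therefore assume that $x$ is a trigonometric polynomial.

Let $Y(t)=e^{bt}y(t)$. For a function $\psi$ on the right half-plane, let $\psi(\partial)$ be the operator that multiplies $e^{(b+i\omega)t}$ by $\psi(b+i\omega)$. Then $x/y=\Psi(\partial)Y/Y$. Only finitely many frequencies occur, so by Step 1 it suffices to prove
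\begin{equation}
\label{eq:jensen}
\av{\frac{\psi(\partial)Y}{Y}}\ge\psi(b)
\end{equation}
for each $\psi$ in \eqref{eq:basic}.

\emph{Step 3: proof of \eqref{eq:jensen}.} Since $a_1\ge1$, the kernel is the convolution of the density $be^{-bt}$ with a probability measure $\pi$. Hence $y'+by=b\,\pi*x\ge0$. The periodic function $p=Y'/Y$ therefore satisfies
\[
p\ge0,\qquad\av p=b.
\]
We have $Y''/Y=p'+p^2$ and $Y'''/Y=p''+3pp'+p^3$. The derivative terms have mean zero, so Jensen's inequality gives \eqref{eq:jensen} for $s$, $s^2$ and $s^3$.

Next put $q_v(t)=\int_{t-v}^tp$ for $v>0$. Then $q_v\ge0$, $\av{q_v}=bv$ and $\av{q_v^2}\le v^2\av{p^2}$. Also
\[
\frac{(\partial+u)^{-1}Y}{Y}=\int_0^\infty e^{-uv}e^{-q_v}\,dv.
\]
Since $s^2/(s+u)=s-u+u^2/(s+u)$, convexity of $e^{-q}$ gives \eqref{eq:jensen} for the fourth function. The fifth is $\psi(s)=s^2-us+u^2-u^3/(s+u)$. Using $u^3\int_0^\infty e^{-uv}(v^2/2)\,dv=1$, we obtain
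\begin{align*}
\av{\frac{\psi(\partial)Y}{Y}}
&=u^2-ub+u^3\int_0^\infty e^{-uv}\Big(\frac{v^2}2\av{p^2}-\av{e^{-q_v}}\Big)\,dv\\
&\ge u^2-ub+u^3\int_0^\infty e^{-uv}\av{\frac{q_v^2}2-e^{-q_v}}\,dv.
\end{align*}
The function $q^2/2-e^{-q}$ is convex on $[0,\infty)$. Replacing $q_v$ by its mean $bv$ can therefore only lower the last expression, and the result is $\psi(b)$.
\end{proof}

For gamma shapes in $[1,3]$, the response along any productivity path is thus at most $e$ times the response of the exponential kernel with the same mean. The relaxation times of \cite{kbp} can be used as upper bounds for these kernels. The same holds for a chain of at most three exponential stages with arbitrary rates, of which two stages is the SEIR case \cite{mama}. A fourth stage destroys the guarantee, however short it is.

\section{Heavy-tailed kernels and finite windows}
\label{sec:heavy}

Theorem~\ref{thm:main}(iii) gives $\ks=0$ for a power law, so the window length in \eqref{eq:gap} must enter any useful criterion. We show that for log-convex kernels the worst path spends each window's productivity in one short pulse. The first lemma computes the cost of such pulses. The second moves an arbitrary path onto a grid.

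\begin{lemma}[Periodic pulses]
\label{lem:pulses}
Let $g_0=\liminf_{t\downarrow0}g(t)$. Suppose that $P>0$ and $G_P=\sum_{k\ge1}g(kP)\in(0,\infty)$, and set
\begin{equation}
\label{eq:WP}
W_P=\int_0^1\frac{du}{g_0u+G_P}=\frac1{g_0}\log\Big(1+\frac{g_0}{G_P}\Big),
\end{equation}
read as $1/G_P$ if $g_0=0$. For every $W>W_P$ there is an explosive $P$-periodic step function whose integral over a period is less than $W$. In particular, $\ks\le W_P/P$.
\end{lemma}

\begin{proof}
Let $x$ be the indicator of $[0,\eta)+P\mathbb Z$, with $\eta<P$, and let $D=KP+\eta$. For $t=u\eta$ with $0\le u<1$,
\[
\frac1\eta\int_0^Dg(v)x(t-v)\,dv\ \ge\ u\inf_{(0,\eta)}g+\sum_{k=1}^K\inf_{|v-kP|\le\eta}g(v)=:J(u).
\]
By lower semicontinuity, $J(u)$ increases to $g_0u+G_P$ as $\eta\downarrow0$ and $K\uparrow\infty$. Choose $\eta$, $K$ and $\rho>1$ with $J(0)>0$ and $\rho\int_0^1du/J(u)<W$. Let $\kappa$ vanish outside the pulses. On each pulse let it be a step function above $\rho/(\eta J(u))$ with integral below $W$. Then \eqref{eq:sub} holds and Lemma~\ref{lem:growth} applies. The last claim follows from Corollary~\ref{cor:stable}(i).
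\end{proof}

\begin{lemma}[Rounding to a random grid]
\label{lem:round}
Suppose $L>0$ and $g_0,g_1,\ldots\ge0$ satisfy
\begin{equation}
\label{eq:interp}
g((k+u)L)\le g_k^{1-u}g_{k+1}^u\qquad\text{for integers }k\ge0\text{ and }0\le u<1.
\end{equation}
Let $U$ be uniform on $[0,L)$, and let $I_n=[nL-U,(n+1)L-U)$ and $w_n=\int_{I_n}\kappa$. Put $X(w)=(e^{g_0w}-1)/g_0$, read as $w$ if $g_0=0$. For $s<t$, let $I_i$ and $I_j$ be the cells containing $s$ and $t$. Then
\[
r_\kappa(s,t)\le\E\big[e^{g_0(w_i+w_j)}R_{ij}\big],
\]
where $R_{ii}=g_0$ and, for $i<j$,
\[
R_{ij}=\sum_{k\ge0}\ \sum_{i=n_0<\dots<n_{k+1}=j}\ \prod_{l=0}^kg_{n_{l+1}-n_l}\prod_{l=1}^kX(w_{n_l}).
\]
\end{lemma}

\begin{proof}
Let $n(t)$ be the index of the cell containing $t$. If $t'-t=(k+u)L$, then $n(t')-n(t)$ equals $k$ with probability $1-u$ and $k+1$ with probability $u$. For a path of positive weight in \eqref{eq:response}, condition \eqref{eq:interp} and Jensen's inequality give
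\[
\prod_lg(t_{l+1}-t_l)\le\exp\E\Big[\sum_l\log g_{n(t_{l+1})-n(t_l)}\Big]\le\E\Big[\prod_lg_{n(t_{l+1})-n(t_l)}\Big].
\]
Fix $U$ and integrate over ordered paths, grouped by the cells that they visit. A visited cell $I_n$ with $i<n<j$ contributes $\sum_{m\ge1}g_0^{m-1}w_n^m/m!=X(w_n)$. The intermediate points in $I_i$ and $I_j$ contribute at most $e^{g_0w_i}$ and $e^{g_0w_j}$.
\end{proof}

\begin{theorem}[Exact window condition]
\label{thm:logconvex}
Let $g$ be bounded, positive and log-convex, with $g_0=g(0+)$. For $L>0$ set
\begin{equation}
\label{eq:cL}
c_L=\frac1{g_0L}\log\Big(1+\frac{g_0}{\sum_{k\ge1}g(kL)}\Big).
\end{equation}
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item[(i)] If \eqref{eq:gap} holds with $c<c_L$, then $r_\kappa(s,t)\le h(t-s)$ for a bounded integrable function $h$ depending only on $g$, $c$ and $L$. In particular, the mean intensity is bounded. For the Omori kernel $g(t)\propto(t_0+t)^{-p}$, with $t_0>0$ and $p>1$,
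\[
g(t-s)\le r_\kappa(s,t)\le C(g,c,L)\,g(t-s).
\]
\item[(ii)] If $c>c_L$, some explosive $L$-periodic step function satisfies \eqref{eq:gap}.
\item[(iii)] With $b=\lim_{t\to\infty}(-t^{-1}\log g(t))$, we have $\ks(g)=\ke(g)=b/g_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
An integrable log-convex function is nonincreasing, so $G=G_L$ is finite and $c_L=W_L/L$. Part (ii) is Lemma~\ref{lem:pulses}.

For (i), log-convexity gives \eqref{eq:interp} with $g_k=g(kL)$ for $k\ge1$. Every cell has $w_n\le cL$. Since $X(W_L)=1/G$, the number $\xi=X(cL)$ satisfies $\xi G<1$. Let $g^{(m)}$ be the $m$-fold convolution of the sequence $(g_k)_{k\ge1}$, and put
\[
v_0=g_0,\qquad v_k=\sum_{m\ge1}\xi^{m-1}g^{(m)}_k\quad(k\ge1).
\]
Then $R_{ij}\le v_{j-i}$ and $\sum_{k\ge1}v_k=G/(1-\xi G)<\infty$. By Lemma~\ref{lem:round} we may take
\[
h(t)=e^{2g_0cL}\big(v_{\lfloor t/L\rfloor}+v_{\lfloor t/L\rfloor+1}\big).
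\]
Among $m$ steps that sum to $k$, one is at least $k/m$. For the Omori kernel this gives
\[
g_k^{(m)}\le mG^{m-1}g(kL/m)\le m^{p+1}G^{m-1}g_k.
\]
Hence $v_k\le Cg_k$ and $h\le C'g$ on $(0,\infty)$. The lower bound is the term $n=0$ of \eqref{eq:response}.

For (iii), log-convexity gives $g(t)\le g_0e^{-bt}$, so $\ks\ge\ke(g)\ge b/g_0$. Conversely,
\[
\ks\le c_L\le\frac{\log(1+g_0/g(L))}{g_0L}\longrightarrow\frac b{g_0}\qquad(L\to\infty).\qedhere
\]
\end{proof}

For an exponential kernel, \eqref{eq:cL} gives $c_L=1$ for every $L$, which recovers the condition of \cite{kbp}. For the Omori kernel, $c_L\sim p\log L/(g_0L)$ as $L\to\infty$. With $g(t)=(1+t)^{-2}$, the critical averages for $L=1$, $10$ and $100$ are about $0.94$, $0.43$ and $0.087$. Below $c_L$, the response decays like the kernel itself.

\begin{remark}[Mild supercriticality suffices]
Tall pulses are not needed when $b=0$. Fix $\kappa_+>1$ and $\delta\in(0,1)$, and choose $\sigma>0$ with $\rho=\kappa_+\hat g(\sigma)>1$. Let $\kappa=\kappa_+$ and $x(t)=e^{\sigma t}$ on $[0,\delta P)$, and let both vanish on the rest of a period $P$. For $0\le t<\delta P$,
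\[
\int_0^{2P}g(u)x(t-u)\,du\ge\int_0^tg(u)e^{\sigma(t-u)}\,du+g(2P)\,\frac{e^{\sigma\delta P}-1}\sigma.
\]
For large $P$ the last term is at least one, so the right side is at least $\hat g(\sigma)e^{\sigma t}$ and \eqref{eq:sub} holds. Under Omori's law, any supercritical level held for any fixed fraction of a long enough cycle is therefore explosive, even if the productivity is zero at all other times.
\end{remark}

\section{Latent periods and log-concave kernels}
\label{sec:latent}

Lemma~\ref{lem:round} needs log-convexity only between grid points. It therefore also solves some kernels with one corner or jump. These are the building blocks for a bound over all nonincreasing log-concave kernels.

\begin{proposition}[Fixed delays]
\label{prop:delays}
Let $L,\beta>0$.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item[(i)] If $g$ is uniform on $(0,L)$, then $\ks=\log2$.
\item[(ii)] If $g(t)=He^{-\beta(t-L)_+}$ for $t>0$, with $H=(L+1/\beta)^{-1}$, then
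\[
\ks=\frac{\log(2-e^{-\beta L})}{HL}.
\]
\item[(iii)] If $g(t)=\beta e^{-\beta(t-L)}\1_{\{t>L\}}$, then $\ks=(1-e^{-\beta L})/(\beta L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition \eqref{eq:interp} holds with $g_k=g_1q^{k-1}$ for $k\ge1$, where $(g_0,g_1,q)$ equals
\[
(1/L,\ 1/L,\ 0),\qquad(H,\ H,\ e^{-\beta L}),\qquad(0,\ \beta,\ e^{-\beta L})
\]
in the three cases. The sum defining $R_{ij}$ factorises:
\[
R_{ij}=g_1\prod_{i<n<j}\big(q+g_1X(w_n)\big)\qquad(i<j).
\]
In each case $w\mapsto\log(q+g_1X(w))$ is increasing and concave. It vanishes at a point $w_\ast$, and $w_\ast/L$ is the claimed value of $\ks$. It is therefore at most $C(w-w_\ast)$ for some $C>0$. If $\kappa$ is a periodic step function with $\av\kappa<w_\ast/L$, then $\sum_{i<n<j}(w_n-w_\ast)$ is bounded above, uniformly in $i$, $j$ and $U$. So $r_\kappa$ is bounded, and \eqref{eq:test} gives $\ks\ge w_\ast/L$.

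For the reverse inequality use Lemma~\ref{lem:pulses}, with $P\uparrow L$ in (i) and $P\downarrow L$ in (ii) and (iii). Then $G_P\to g_1/(1-q)=1/X(w_\ast)$, so $W_P\to w_\ast$.
\end{proof}

\begin{theorem}[Universal constant $\log 2$]
\label{thm:log2}
Every nonincreasing log-concave kernel has $\ks(g)\ge\log2$. The uniform kernel attains this bound.
\end{theorem}

\begin{proof}
The second statement is Proposition~\ref{prop:delays}(i). For the first, we dominate $g$ by a geometric mean of the kernels in Proposition~\ref{prop:delays}(ii).

\emph{Step 1: a scalar inequality.} We claim that
\begin{equation}
\label{eq:scalar}
\log\big(2-e^{-2u/(1-u)}\big)\ge ue^{1-u}\log2,\qquad0\le u<1.
\end{equation}
With $v=u/(1-u)$ we have $e^{2v}\ge1+2v+2v^2=(1+u^2)/(1-u)^2$. So it suffices to show that
\[
\Delta(u)=\log\frac{(1+u)^2}{1+u^2}-ue^{1-u}\log2
\]
is nonnegative on $[0,1]$. Now $\Delta(0)=\Delta(1)=0$ and
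\[
\Delta'(u)=(1-u)e^{-u}\Big(\frac{2e^u}{1+u+u^2+u^3}-e\log2\Big).
\]
The fraction decreases on $[0,1]$, since its derivative has the sign of $u^3-2u^2-u$. Thus $\Delta'$ changes sign at most once, from positive to negative, and \eqref{eq:scalar} follows.

\emph{Step 2: the geometric mean.} Fix $\varepsilon>0$ and let $g_0=g(0+)$. The function $-\log(g/g_0)$ is convex and nondecreasing, with limit zero at the origin. Almost everywhere it is an increasing limit of maxima of zero and finitely many affine minorants with positive slope. By dominated convergence there is a finite sum
\[
\Lambda(t)=\sum_i\sigma_i(t-L_i)_+,\qquad\sigma_i>0,\quad L_i\ge0,
\]
with $g\le g_0e^{-\Lambda}$ and $g_0\int_0^\infty e^{-\Lambda}\le1+\varepsilon$. Define $B$ by $\Lambda(B)=2$. From now on use only the indices with $L_i<B$, and put
\[
\pi_i=\frac{\sigma_i(B-L_i)}2,\qquad\beta_i=\frac2{B-L_i},\qquad f_i(t)=e^{-\beta_i(t-L_i)_+}\1_{\{t>0\}}.
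\]
Then $\sum_i\pi_i=1$ and $g\le g_0\prod_if_i^{\pi_i}$.

Let $s_i=L_i^{-1}\log(2-e^{-\beta_iL_i})$, read as $\beta_i$ if $L_i=0$. Taking $u=L_i/B$ in \eqref{eq:scalar} gives $s_i\ge B^{-1}e^{1-L_i/B}\log2$. This also holds when $L_i=0$, because $2>e\log2$. Moreover,
\[
\sum_i\pi_i\Big(1-\frac{L_i}B\Big)=\sum_i\frac{\sigma_i(B-L_i)^2}{2B}=\frac1B\int_0^B\Lambda.
\]
Jensen's inequality now yields
\[
\prod_is_i^{\pi_i}\ge\frac{\log2}B\exp\Big\{\frac1B\int_0^B\Lambda\Big\}\ge\frac{\log2}{\int_0^Be^{-\Lambda}}\ge c\,g_0,
\qquad c=\frac{\log2}{1+\varepsilon}.
\]
Hence
\begin{equation}
\label{eq:geomean}
c\,g\le\prod_i(s_if_i)^{\pi_i}.
\end{equation}

\emph{Step 3: comparison of responses.} Let $\kappa$ be a periodic step function with $\av\kappa<1$. Write $r^{(i)}_\kappa$ for \eqref{eq:response} with $s_if_i$ in place of $g$. By Proposition~\ref{prop:delays}(ii), or Theorem~\ref{thm:three} if $L_i=0$, the function $s_if_i$ is a probability density multiplied by its own threshold. So $r^{(i)}_\kappa$ is bounded, by Theorem~\ref{thm:main}(i). Apply \eqref{eq:geomean} to every step of a path, and then the arithmetic--geometric mean inequality to the whole path. This gives
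\[
c\,r_{c\kappa}\le\sum_i\pi_i\,r^{(i)}_\kappa.
\]
Thus $r_{c\kappa}$ is bounded, and \eqref{eq:test} gives $\ks\ge c$. Let $\varepsilon\downarrow0$.
\end{proof}

In epidemic terms, these kernels describe cases that transmit at a constant rate from infection until recovery, with a nondecreasing recovery hazard. Condition \eqref{eq:gap} with $c<\log2$ guarantees stability for all such models, with no further knowledge of the infectious period.

\subsection{Concentrated kernels and resonance}

When the delays are tightly concentrated, one pulse per generation is optimal or nearly so. The relevant measure of concentration is the scale-free quantity
\[
Q=\sup_{t>0}t\,g(t).
\]
If $g(t)\le me^{-bt}$ with $b>0$, then $Q\le m/(eb)$. Theorem~\ref{thm:main}(iii) therefore gives, for every kernel,
\begin{equation}
\label{eq:Q}
\ks\le e\,\ke(g)\le1/Q.
\end{equation}

\begin{lemma}[Concentrated delays]
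\label{lem:narrow}
If $e^{bt}g(t)\le\varepsilon+m\1_{(A,2A)}(t)$ for all $t$, where $A,b,m>0$ and $\varepsilon\ge0$, then $\ks\ge b/(m/e+e\varepsilon)$.
\end{lemma}

\begin{proof}
Let $y_s$ vanish before time $s$ and solve $y_s(t)=1+m\int_{t-2A}^{t-A}\kappa y_s$ for $t\ge s$. Put $H(t)=\exp\{(m/e)\int_s^{\max(s,t)}\kappa\}$. We claim that
\begin{equation}
\label{eq:induct}
y_s(t)\le eH(t-A)-e+1.
\end{equation}
This holds for $t\le s+A$, and we proceed by induction over intervals of length $A$. Define $z\ge0$ by $H(t-A)=H(t-2A)e^{z/e}$, and abbreviate $H(t-2A)$ to $H$. The induction hypothesis gives $y_s(t)\le1+z(eH-e+1)$. Since $H\ge1$ and $e^{z/e}\ge z$, the right side of \eqref{eq:induct} exceeds this by
\[
eH(e^{z/e}-z)+(e-1)z-e\ \ge\ e\,(e^{z/e}-1-z/e)\ \ge\ 0.
\]
This proves \eqref{eq:induct}. In particular $y_s(t)\le e\exp\{(m/e)\int_s^t\kappa\}$.

The function $R(t)=e^{bt}r_\kappa(0,t)$ satisfies
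\[
R(t)\le m+\varepsilon+\varepsilon\int_0^t\kappa R+m\int_{t-2A}^{t-A}\kappa R.
\]
By comparison and superposition,
\[
R(t)\le(m+\varepsilon)y_0(t)+\varepsilon\int_0^ty_s(t)\kappa(s)R(s)\,ds.
\]
Gr\"onwall's inequality gives $R(t)\le e(m+\varepsilon)\exp\{(m/e+e\varepsilon)\int_0^t\kappa\}$. The same holds from any starting time, and \eqref{eq:test} completes the proof.
\end{proof}

\begin{theorem}[Resonant threshold]
\label{thm:narrow}
Let $g$ satisfy Assumption~\ref{ass:standing}.
\begin{enumerate}[leftmargin=2em,itemsep=0.25em]
\item[(i)] If $g$ vanishes outside an interval $(A,2A)$, then $\ks=e\,\ke(g)$. If $g$ is also log-concave, then $\ks=1/Q$.
\item[(ii)] For every log-concave kernel,
\[
\max\Big\{\frac1e,\ \frac1{1+e^{3-Q/5}}\Big\}\le Q\,\ks\le1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:Q} and Lemma~\ref{lem:narrow} with $\varepsilon=0$.

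Now let $g$ be log-concave, and let $\bar g\ge g$ be its upper semicontinuous version. Then $t\bar g(t)$ attains its supremum $Q$ at some $t_\ast>0$. The concave function $\log\bar g$ lies below $\log(Q/t)$ and touches it at $t_\ast$, so it lies below the tangent there. That is,
\[
\bar g(t)\le me^{-bt},\qquad b=1/t_\ast,\quad m=eQ/t_\ast,
\]
with equality at $t_\ast$. Together with \eqref{eq:Q}, this gives $e\,\ke(g)=1/Q$. This completes (i), and with Theorem~\ref{thm:main}(iii) it gives $1/e\le Q\ks\le1$.

The log-concave function $e^{bt}\bar g(t)$ has its maximum $m$ at $t_\ast$. Write its value at either of the points $t_\ast\pm t_\ast/3$ as $me^{-k}$, with $k\in[0,\infty]$. Integrating between that point and $t_\ast$,
\[
1\ge e^{-4/3}\,\frac{mt_\ast}3\int_0^1e^{-ku}\,du\ge\frac{e^{-1/3}Q}{3(1+k)}\ge\frac Q{5(1+k)}.
\]
So $e^{bt}g(t)\le me^{1-Q/5}$ outside $(2t_\ast/3,4t_\ast/3)$. Apply Lemma~\ref{lem:narrow} with $A=2t_\ast/3$ and $\varepsilon=me^{1-Q/5}$.
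\end{proof}

For a gamma kernel of shape $a\ge1$ we have $Q=a^ae^{-a}/\Gamma(a)$, so $\ks\sim\sqrt{2\pi/a}$ as $a\to\infty$. At $a=15$, \eqref{eq:Q} gives $\ks<0.66$. For a disease with a regular generation interval, a time-averaged reproduction number well below one need not mean that transmission is under control.

\begin{remark}[Sharpness of the support condition]
The uniform kernel on $(A,B)$ has $1/Q=1-A/B$, and this is its threshold when $B\le2A$. Suppose $B>2A$, and take $P\in(A,B/2)$. Use in \eqref{eq:kstar} narrow pulses of equal width at the times $iP$, with heights $x_i>0$ of period $n$. This gives
\[
\ks\le\frac{B-A}{P}\cdot\frac1n\sum_{i=1}^n\frac{x_i}{x_{i-1}+x_{i-2}}.
\]
The infimum of the last average over all $n$ and all heights is Drinfeld's constant $\gamma=0.4945\ldots$ \cite{drinfeld}. Letting $P\uparrow B/2$ yields $\ks\le2\gamma(1-A/B)<1/Q$. The failure of Shapiro's inequality thus shows that the ratio $2$ in Theorem~\ref{thm:narrow}(i) cannot be increased.
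\end{remark}

\section{Conclusion}

For a bounded, lower semicontinuous kernel, the cyclic constant $\ks(g)$ is the sharp threshold below which time-averaged productivity guarantees stability. When it is positive, the relaxation law of the exponential kernel survives as an upper bound along every productivity path, with $\ks(g)$ in place of one. The usual threshold of one is correct for gamma shapes between one and three and fails for larger shapes. For nonincreasing log-concave kernels the best universal value is $\log2$. For Omori's law the guarantee depends on the averaging window, through the explicit quantity \eqref{eq:cL}. These are worst-case statements, and a particular path with a larger average may still be stable.

Several questions remain. We have not found a closed form for gamma shapes above three, and it would be useful to know whether the periodic pulses of Lemma~\ref{lem:pulses} are optimal there. We have not classified the boundary cases $c=\ks$ and $c=c_L$. Finally, in multivariate models the productivities of different types can oscillate out of phase, so the scalar threshold should be replaced by a region of safe averages.

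\end{document}
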